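\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\KK}{\mathbb K}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sK}{\mathscr K}
\newcommand{\sM}{\mathscr M}
\newcommand{\cA}{\mathcal A}
\newcommand{\bx}{\mathbf x}
\newcommand{\bg}{\mathbf g}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Facial reduction over truncated quadratic modules:\\
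singularity degree and the Archimedean property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how degenerate the semidefinite programs of the moment-SOS hierarchy in $n$ variables become as the order $r$ grows. Degeneracy is measured by the singularity degree, which controls H\"older error bounds and is a priori limited only by the matrix size, of order $r^n$. For partitions of unity in a truncated quadratic module we prove a dichotomy: the singularity degree is eventually constant if the module is Archimedean, and at least $r$ otherwise. More generally, the certificates of an element $f$ of the module have bounded singularity degree, and an error bound with exponent independent of $r$, exactly when $(C-\norm{\bx}^2)f$ lies in the module for some $C$. On the moment side the singularity degree is at most $\log_2r+O(1)$. Every non-Archimedean module attains this growth, and for Archimedean modules the degree is bounded. As an application, the exact repair of rounded certificates extends to all Archimedean modules, at the same order and over a single number field.
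\end{abstract}

\section{Introduction}

To turn an approximate sum-of-squares (SOS) certificate into an exact one, Henrion, Ibrahim and Magron \cite{him26} add a small multiple of a \emph{strict partition of unity}, a representation of the constant $1$ with a positive definite Gram matrix in a truncated quadratic module. They point out that an Archimedean module may have no such partition at any order, as happens for a box described by linear inequalities \cite[Remark~3.3]{him26}. What, then, does the Archimedean property say about the semidefinite program of order $r$? How far from strict can its partitions of unity be when $r$ is large? Three lines of earlier work bear on this question.

\emph{Strict feasibility.}
A ball constraint makes the SOS side strictly feasible and removes the duality gap \cite{jh16}; for generalized moment problems see \cite{hms26}. A strict partition exists exactly when no nonzero pseudo-moment vector has zero mass \cite[Proposition~3.2]{him26}. Rounding and projection need a positive definite solution \cite{pp08}, and in its absence the relevant face has to be recovered first \cite{cdl24}.

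\emph{Facial reduction and error bounds.}
Facial reduction \cite{bw81,dw17} restores strict feasibility in finitely many steps. The least number $d$ of steps is the \emph{singularity degree}. Sturm \cite{stu00} proved an error bound with exponent $2^{-d}$, and showed that $d$ can be the matrix size minus one. The effect of $d$ on path-following methods is studied in \cite{sww21}. Facial reduction is applied to SOS programs in \cite{wm10,pp18}, and solver failures on the hierarchy are documented in \cite{wnm12,koc26}. At the first order, Hu \cite{hu26} constructs binary problems in $n$ variables with singularity degree $n$. We know of no earlier general result on the growth with $r$, apart from the bound by the matrix size.

\emph{Kernels, real radicals and order units.}
Kernels of generic moment matrices eventually generate the real radical of an ideal \cite{llr08}, and real radical certificates can play the role of facial reduction for a single linear matrix inequality \cite{ks13}. Our Lemmas~\ref{lem:sat} and~\ref{lem:graded} are in the spirit of these works. Order units of ideals are used in \cite{bss12} to certify polynomials with zeros. The condition of Definition~\ref{def:arch} says that $f$ is an order unit of the ideal it generates.

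\paragraph{Contributions.}
We show that the Archimedean property is equivalent to a uniform bound on the singularity degree. For the two problems that characterize strict partitions in \cite{him26}, the singularity degree at order $r$ behaves as follows, with no assumption on the generators or on the set they define.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Archimedean & not Archimedean\\
\hline
partitions of unity & eventually constant & at least $r$\\
pseudo-moments of zero mass & bounded & $\log_2r+O(1)$\\
\hline
\end{tabular}
\end{center}
The first line is the case $f=1$ of a criterion valid for every $f$ in the module (Theorem~\ref{thm:main}). It therefore covers the optimal certificates of exact relaxations. Their singularity degree is always bounded in Schm\"udgen's hierarchy on a compact set. In Putinar's hierarchy it can grow at least linearly, already for a linear objective on a square. On the moment side the logarithmic upper bound holds for every $f$ in the module (Theorem~\ref{thm:moment}). Finally, we extend the repair step of \cite{him26} to every Archimedean module.

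Counting dimensions does not give these bounds, since the rank to be removed grows like $r^{n-1}$ even for the linear box. We treat all orders at once, so that the successive faces form a descending chain of graded modules. Descending chains need not stop. This one does, because an identity of squares forces each step to lower the leading term of a Hilbert polynomial.

\paragraph{Outline.}
Section~\ref{sec:problems} defines the two feasibility problems and their singularity degrees. Section~\ref{sec:graded} contains the algebraic argument. Sections~\ref{sec:sos} and~\ref{sec:moment} treat certificates and pseudo-moments. Section~\ref{sec:repair} is devoted to exact repair, and Section~\ref{sec:examples} to examples.

\section{The two feasibility problems}\label{sec:problems}

\subsection{Quadratic modules and block subspaces}

Let $\R[\bx]_s$ be the space of polynomials of degree at most $s$ in $\bx\in\R^n$, equal to $\{0\}$ for $s<0$, and let $\bphi_s$ be its monomial basis. Fix nonzero polynomials $\bg=(g_1,\dots,g_m)$, and put $g_0:=1$, $d_j:=\lceil\deg g_j/2\rceil$ and $\sK:=\{\bx:g_j(\bx)\ge0\ \forall j\}$. Let
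\[
E_r:=\prod_{j=0}^m\R[\bx]_{r-d_j}.
\]
A \emph{block subspace} of $E_r$ is a product $L=\prod_jL_j$ of subspaces of the factors. When the order matters we write $L_r$ and $L_{r,j}$. For block subspaces $V\subset L$ define
\[
\Sigma(L):=\Big\{\sum_{j,k}g_jp_{jk}^2:\ p_{jk}\in L_j\Big\},\qquad
V\cdot L:=\operatorname{span}\{g_j\,vp:\ v\in V_j,\ p\in L_j,\ 0\le j\le m\}.
\]
The truncated quadratic module is $\sQ_r:=\Sigma(E_r)$. It is the image of the positive semidefinite tuples $G=(G_j)_j$ under the Gram map $\cA(G):=\sum_jg_j\bphi_{r-d_j}^TG_j\bphi_{r-d_j}$. The module $\sQ:=\bigcup_r\sQ_r$ is \emph{Archimedean} if $C-\norm{\bx}^2\in\sQ$ for some $C$. The pseudo-moment cone $\sM_r$ consists of the linear functionals on $\R[\bx]_{2r}$ that are nonnegative on $\sQ_r$.

We use two elementary facts. First, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\ell\ge0\text{ on }\Sigma(L)\ \text{ and }\ \ell=0\text{ on }\Sigma(V)\quad\Longrightarrow\quad\ell=0\text{ on }V\cdot L .
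\end{equation}
Second, a univariate polynomial $\pi(u)$ that is nonnegative for $u\ge0$ has the form $s_0+us_1$ with $s_0,s_1$ SOS. Hence $\pi(\sigma)$ is SOS whenever $\sigma$ is.

\begin{lemma}[Zero mass]\label{lem:mass}
Let $t\ge1$. If a functional $\ell$ on $\R[\bx]_{2t}$ is nonnegative on squares and $\ell(1)=0$, then $\ell=0$ on $\R[\bx]_{2t-1}$.
\end{lemma}

\begin{proof}
This is standard. If $\ell$ vanishes on the squares of $\R[\bx]_i$, then it vanishes on $\R[\bx]_{i+t}$ by the Cauchy--Schwarz inequality. For $i\le t-2$ this space contains the squares of $\R[\bx]_{i+1}$. Induct from $i=0$ to $i=t-1$.
\end{proof}

A \emph{certificate} of $f\in\sQ_r$ is an identity $f=\sum_{j,k}g_jp_{jk}^2$ with $p_{jk}\in E_{r,j}$. Define $U_r(f)$ by
\[
U_{r,j}(f):=\{p\in E_{r,j}:\ Cf-g_jp^2\in\sQ_r\text{ for some }C>0\}.
\]
It is a block subspace by the parallelogram law $(p+q)^2+(p-q)^2=2p^2+2q^2$. Every certificate of $f$ uses only polynomials of $U_r(f)$. By averaging, there is one whose polynomials span $U_r(f)$.

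\begin{definition}
A block subspace $V\subset L$ is \emph{hereditary in $L$} if the conditions $\sigma\in\Sigma(V)$, $p\in L_j$ and $\sigma-g_jp^2\in\Sigma(L)$ imply $p\in V_j$.
\end{definition}

For $\sigma\in\Sigma(U_r(f))$ we have $Cf-\sigma\in\sQ_r$ for some $C>0$. Therefore $U_r(f)$ is hereditary in every block subspace containing it.

\subsection{Singularity degrees}

For $f\in\sQ_r$ consider the semidefinite feasibility problems
\begin{align}
&G\succeq0,\qquad\cA(G)=f,\label{eq:C}\\
&\ell\in\sM_r,\qquad\ell(f)=0.\label{eq:M}
\end{align}
In \eqref{eq:M}, $\ell$ is identified with its tuple of moment and localizing matrices. For $f=1$ the solutions are the partitions of unity and the pseudo-moments of zero mass. If $f=c-\min_{\sK}c$ belongs to $\sQ_r$, they are the optimal certificates and, under the normalization $\ell(1)=1$, the optimal pseudo-moments for the minimization of $c$.

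Recall facial reduction for an affine space meeting the cone of positive semidefinite tuples \cite{dw17}. A \emph{step} intersects the current face with the kernel of a linear form that is nonnegative on the face and zero on the affine space. The \emph{singularity degree} is the least number of steps from the whole cone to the smallest face containing all solutions. Sums of admissible forms are admissible, so there is a deepest step. A form admissible for a face is admissible for its subfaces, so taking the deepest step each time is optimal.

For block subspaces $V\subset L$, define the block subspace $\red_V(L)$ by
\[
\red_V(L)_j:=\{p\in L_j:\ \ell(g_jp^2)=0\text{ whenever }\ell\ge0\text{ on }\Sigma(L)\text{ and }\ell=0\text{ on }\Sigma(V)\}.
\]

\emph{Certificates.}
In \eqref{eq:C}, a face consists of the tuples with range in a block subspace $L$. The smallest face containing the solutions corresponds to $U:=U_r(f)$. For $L\supset U$ the admissible forms are the $\ell\circ\cA$ with $\ell\ge0$ on $\Sigma(L)$ and $\ell(f)=0$. Since some certificate spans $U$, the last condition means that $\ell=0$ on $\Sigma(U)$. The singularity degree $\sd_r(f)$ of \eqref{eq:C} is thus the least $i$ with $L^i=U$, where
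\begin{equation}\label{eq:L}
L^0:=E_r,\qquad L^{i+1}:=\red_U(L^i).
\end{equation}
In particular, $\sd_r(1)=0$ if and only if a strict partition of unity of order $r$ exists.

\emph{Pseudo-moments.}
In \eqref{eq:M}, a face consists of the tuples whose kernel contains a block subspace $V$. The smallest face containing the solutions corresponds to $V=L^1$. An admissible form is a tuple $W=W^++W^0$ with $\cA(W)\in\R f$, where $W^+\succeq0$ and $W^0$ is a sum of symmetrized products of vectors of $V$ and of $E_r$. The step adds the range of $W^+$ to $V$. The singularity degree $\sd^*_r(f)$ of \eqref{eq:M} is thus the least $i$ with $V^i=L^1$, where
\begin{equation}\label{eq:V}
V^0:=0,\qquad V^{i+1}_j:=\{p\in E_{r,j}:\ -g_jp^2\in\sQ_r+V^i\cdot E_r+\R f\}.
\end{equation}

\emph{Error bounds.}
Problem \eqref{eq:C} \emph{has exponent} $\gamma>0$ if, on every bounded set of tuples $G\succeq0$, the distance to the solution set is at most a constant times $\norm{\cA(G)-f}^\gamma$. For \eqref{eq:M} the definition is the same, with $\ell\in\sM_r$ and the residual $\ell(f)$. The constants may depend on $r$. By Sturm's theorem \cite[Theorem~3.3]{stu00}, a problem of singularity degree $d$ has exponent $2^{-d}$.

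\section{Saturation and graded submodules}\label{sec:graded}

\subsection{One reduction step}

For block subspaces $V\subset L$, define the \emph{saturation} $\sat_L(V)$ by
\[
\sat_L(V)_j:=\{p\in L_j:\ -g_jp^2\in\Sigma(L)+V\cdot L\}.
\]
It is a block subspace by the parallelogram law, it contains $V$, and it increases with $V$. It is hereditary in $L$, because $-\sigma\in\Sigma(L)+V\cdot L$ for every $\sigma\in\Sigma(\sat_L(V))$. We write $\sat_L^k$ for the $k$-th iterate.

\begin{lemma}[Saturation]\label{lem:sat}
We have $\red_V(L)=\bigcup_k\sat_L^k(V)$.
\end{lemma}

\begin{proof}
Call the union $S$. The dimension is finite, so $\sat_L(S)=S$. If $\ell\ge0$ on $\Sigma(L)$ and $\ell=0$ on $\Sigma(V)$, then $\ell=0$ on $\Sigma(\sat_L(V))$ by \eqref{eq:cs}. Iterating gives $S\subset\red_V(L)$.

Conversely, we may assume $S\ne L$. Let $S'$ be a block complement of $S$ in $L$. Let $T$ be the image under $\cA$ of the tuples $G\succeq0$ with range in $S'$ and total trace one. This compact convex set does not meet the subspace $S\cdot L$: otherwise a nonzero element of some $S'_j$ would lie in $\sat_L(S)_j=S_j$. Hence some $\ell$ vanishes on $S\cdot L$ and is positive on $T$. For $p=s+s'$ with $s\in S_j$ and $s'\in S'_j$ we get $\ell(g_jp^2)=\ell(g_js'^2)$, which is positive unless $s'=0$. Thus $\ell\ge0$ on $\Sigma(L)$, $\ell=0$ on $\Sigma(V)$, and $\red_V(L)\subset S$.
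\end{proof}

\subsection{All orders at once}

By homogenization, the graded ring $R:=\bigoplus_{s\ge0}\R[\bx]_s$ is a polynomial ring in $n+1$ variables. Fix an order $r_1$. Then $\bigoplus_{r\ge r_1}E_r$ is a finitely generated graded $R$-module. By a \emph{graded submodule} we mean a family $L=(L_r)_{r\ge r_1}$ of block subspaces $L_r\subset E_r$ such that $\R[\bx]_1L_r\subset L_{r+1}$. Since $R$ is Noetherian, there is then an order $a$ with
\begin{equation}\label{eq:gen}
L_{a+s}=\operatorname{span}\big(\R[\bx]_sL_a\big)\qquad\text{for all }s\ge0 .
\end{equation}
For families, $\sat$, $\red$ and the word hereditary are understood order by order.

\begin{lemma}\label{lem:graded}
If $V\subset L$ are graded submodules, so are $\sat_L(V)$ and $\red_V(L)$. Moreover $\red_V(L)=\sat_L^k(V)$ for some $k$ independent of the order.
\end{lemma}

\begin{proof}
For $q\in\R[\bx]_1$, multiplication by $q^2$ maps $\Sigma(L_r)+V_r\cdot L_r$ into $\Sigma(L_{r+1})+V_{r+1}\cdot L_{r+1}$. So $\sat_L(V)$ is a graded submodule. The ascending chain of submodules $\sat^k_L(V)$ is stationary, and Lemma~\ref{lem:sat} identifies its limit.
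\end{proof}

The next lemma is the main step. It undoes one saturation at the price of squaring a multiplier.

\begin{lemma}[Squaring]\label{lem:square}
Let $V\subset L$ be graded submodules with $V$ hereditary in $L$, and let $a$ satisfy \eqref{eq:gen}. If $h\in\R[\bx]_e$ and $hL_a\subset\sat_L(V)_{a+e}$, then $h^2L_a\subset V_{a+2e}$.
\end{lemma}

\begin{proof}
Let $(p_{jk})_k$ be a basis of $L_{a,j}$ and put $\theta:=\sum_{j,k}g_jp_{jk}^2$. Summing the hypothesis over these bases gives $\sigma\in\Sigma(L_{a+e})$ such that $h^2\theta+\sigma\in V_{a+e}\cdot L_{a+e}$. By \eqref{eq:gen}, each element of $L_{a+e,j}$ has the form $\sum_kq_kp_{jk}$ with $q_k\in\R[\bx]_e$. Moving the $q_k$ to the factor that belongs to $V$, we obtain
\[
h^2\theta+\sigma=\sum_{j,k}g_j\,v_{jk}\,p_{jk},\qquad v_{jk}\in V_{a+2e,j}.
\]
Multiply by $2h^2$ and complete the squares:
\[
\sum_{j,k}g_jv_{jk}^2=\sum_{j,k}g_j(h^2p_{jk})^2+\sum_{j,k}g_j(v_{jk}-h^2p_{jk})^2+2h^2\sigma .
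\]
The left side lies in $\Sigma(V_{a+2e})$, and each term on the right lies in $\Sigma(L_{a+2e})$. Since $V$ is hereditary, $h^2p_{jk}\in V_{a+2e,j}$ for all $j,k$.
\end{proof}

\begin{theorem}[Uniform termination]\label{thm:term}
Let $U$ be a graded submodule with $U_r$ hereditary in $E_r$ for all $r\ge r_1$. Define $L^i_r$ by \eqref{eq:L}. There is an integer $d$ such that, for all large $r$, the least $i$ with $L^i_r=U_r$ equals $d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:graded}, each $L^i$ is a graded submodule containing $U$. Fix $i$, write $L:=L^i$, and choose $a$ as in \eqref{eq:gen} and $k$ with $L^{i+1}=\sat_L^k(U)$. Consider the finitely generated graded modules
\[
M:=\bigoplus_{r\ge a}L^i_r/U_r,\qquad M':=\bigoplus_{r\ge a}L^i_r/L^{i+1}_r .
\]
Since $M'$ is a quotient of $M$, the annihilator of $M$ is contained in that of $M'$. Conversely, let a homogeneous element $h\in R$ annihilate $M'$, so that $hL_a\subset\sat^k_L(U)$. The submodules $\sat_L^{k-1}(U),\dots,\sat_L(U),U$ are all hereditary in $L$. Applying Lemma~\ref{lem:square} to them in turn gives $h^{2^k}L_a\subset U$. By \eqref{eq:gen}, $h^{2^k}$ annihilates $M$. The two annihilators therefore have the same radical, and $M$ and $M'$ have the same Krull dimension.

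We now use Hilbert's theorem \cite[Section~4.1]{bh98}. For a finitely generated graded $R$-module, the dimension of the piece of degree $r$ agrees with a polynomial for large $r$. If the Krull dimension is $\delta+1\ge1$, its leading term is $\mu r^\delta/\delta!$ with $\mu$ a positive integer. Otherwise the polynomial is zero.

Let $P_i$ be the polynomial equal to $\dim L^i_r-\dim U_r$ for large $r$. The Hilbert polynomials of $M$ and $M'$ are $P_i$ and $P_i-P_{i+1}$. If $P_i\ne0$, with leading term $\mu_ir^{\delta_i}/\delta_i!$, then $P_i-P_{i+1}$ has the same degree $\delta_i$ and a positive leading coefficient. So either $P_{i+1}=0$, or $(\delta_{i+1},\mu_{i+1})$ is lexicographically smaller than $(\delta_i,\mu_i)$. As $\mathbb N^2$ is well ordered, there is a first $d$ with $P_d=0$. For large $r$ we have $L^d_r=U_r$, and $L^i_r\ne U_r$ for $i<d$.
\end{proof}

\section{Singularity degree of certificates}\label{sec:sos}

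\begin{definition}\label{def:arch}
An element $f\in\sQ$ is \emph{Archimedean} if $(C-\norm{\bx}^2)f\in\sQ$ for some $C>0$.
\end{definition}

Thus $1$ is Archimedean exactly when $\sQ$ is. From now on $\Theta:=1+\norm{\bx}^2$.

\begin{lemma}\label{lem:U}
If $f$ is Archimedean, then $(U_r(f))_{r\ge r_1}$ is a graded submodule for some $r_1$.
\end{lemma}

\begin{proof}
Choose $r_1$ so that $\sQ_{r_1}$ contains $f$ and $(C-\norm{\bx}^2)f$. Let $q\in\R[\bx]_1$, scaled so that $\Theta-q^2$ is SOS. Then
\[
(C+1)f-q^2f=(C-\norm{\bx}^2)f+(\Theta-q^2)f\in\sQ_{r_1+1}.
\]
If $r\ge r_1$ and $C'f-g_jp^2\in\sQ_r$, then $C'q^2f-g_j(qp)^2\in\sQ_{r+1}$. Adding $C'$ times the displayed element shows that $qp\in U_{r+1,j}(f)$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $f\in\sQ_{r_0}$. The following are equivalent:
\begin{enumerate}[label=(\alph*),topsep=0pt,itemsep=0pt]
\item $f$ is Archimedean;
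\item $\sd_r(f)$ is constant for large $r$;
\item $\sd_r(f)<r-r_0$ for some $r>r_0$;
\item there is $\gamma>0$ such that \eqref{eq:C} has exponent $\gamma$ at every order $r\ge r_0$;
\item at some order $r>r_0$, \eqref{eq:C} has an exponent larger than $1/(r-r_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)$\Rightarrow$(b).} Combine Lemma~\ref{lem:U} and Theorem~\ref{thm:term}.

\emph{(b)$\Rightarrow$(c) and (b)$\Rightarrow$(d)$\Rightarrow$(e).} Each $\sd_r(f)$ is finite, so (b) makes the whole sequence bounded. This gives (c), and (d) follows from Sturm's theorem. Taking $r$ large in (d) gives (e).

For the two remaining implications, fix a certificate $f=\sum_{j,k}g_jp_{jk}^2$ of order $r_0$ and put $s:=r-r_0\ge1$. It is enough to prove
\begin{equation}\label{eq:goal}
x_lp_{jk}\in U_{r,j}(f)\qquad\text{for all }l,j,k,
\end{equation}
since summing the defining relations then gives $Cf-\norm{\bx}^2f\in\sQ_r$.

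\emph{(c)$\Rightarrow$(a).} We claim that, with no hypothesis on $f$,
\begin{equation}\label{eq:slow}
p_{jk}\,\R[\bx]_{s-i}\subset L^i_j,\qquad i=0,\dots,s .
\end{equation}
This is clear for $i=0$. Assume it for some $i<s$, and let $\ell\ge0$ on $\Sigma(L^i)$ and $\ell=0$ on $\Sigma(U_r(f))$. The functional $q\mapsto\ell(g_jp_{jk}^2q)$ on $\R[\bx]_{2(s-i)}$ is nonnegative on squares and vanishes at $1$. By Lemma~\ref{lem:mass} it vanishes on the squares of $\R[\bx]_{s-i-1}$, which proves the claim for $i+1$. Under (c) we have $L^{s-1}=U_r(f)$, and \eqref{eq:slow} gives \eqref{eq:goal}.

\emph{(e)$\Rightarrow$(a).} Since $1-u+u^s\ge0$ for $u\ge0$, the polynomial $\omega(\bx):=1-\norm{\bx}^2+\norm{\bx}^{2s}$ is SOS. For $0<t\le1$, the identity
\[
f+t^{2s}\norm{\bx}^{2s}f=t^2\norm{\bx}^2f+\omega(t\bx)f
\]
defines a bounded family of tuples $G(t)\succeq0$ with residual $O(t^{2s})$. It satisfies $G_j(t)\succeq t^2uu^T$ for the coefficient vector $u$ of any $x_lp_{jk}$. If \eqref{eq:goal} fails, there are such a $u$ and a vector $\xi$ orthogonal to $U_{r,j}(f)$ with $\xi^Tu=1$. Every solution of \eqref{eq:C} has $\xi^TG_j\xi=0$, whereas $\xi^TG_j(t)\xi\ge t^2$. An exponent $\gamma$ must then satisfy $t^2=O(t^{2s\gamma})$ as $t\to0$. So $\gamma\le1/s$, contrary to (e).
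\end{proof}

\begin{corollary}[Partitions of unity]\label{cor:one}
If $\sQ$ is Archimedean, then $\sd_r(1)$ is eventually constant. Otherwise, for every $r\ge1$, $\sd_r(1)\ge r$ and \eqref{eq:C} with $f=1$ has no exponent larger than $1/r$.
\end{corollary}

\begin{proof}
Take $f=1$ and $r_0=0$.
\end{proof}

\begin{corollary}[All certificates]\label{cor:all}
The sequence $\sd_r(f)$ is bounded for every $f\in\sQ$ if and only if $g_0,\dots,g_m$ are Archimedean elements. This holds when $\sK$ is compact and $\sQ$ is closed under multiplication. It also holds for any $\bg$ after adjoining the $m+1$ generators $(C-\norm{\bx}^2)g_j$, $j=0,\dots,m$.
\end{corollary}

\begin{proof}
Archimedean elements are closed under addition and under multiplication by squares, which gives the equivalence. If $\sK$ is compact and $\sQ$ is closed under multiplication, then $\sQ$ contains some $C-\norm{\bx}^2$ by Schm\"udgen's theorem \cite{sch91}, and hence its products with the $g_j$. For the last claim, note that $(C-\norm{\bx}^2)^2g_j\in\sQ$.
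\end{proof}

\begin{remark}[Nondegenerate minimizers]
Let $\sQ$ be Archimedean and $f=c-\min_{\sK}c$. Suppose that linear independence of the active gradients, strict complementarity and second-order sufficiency hold at every minimizer. Then $f\in\sQ$ \cite{mar06,nie14}. These three conditions are preserved when $f$ is multiplied by a polynomial positive on $\sK$. The same theorem therefore shows that $f$ is Archimedean.
\end{remark}

\section{Singularity degree of pseudo-moments}\label{sec:moment}

In \eqref{eq:V} we have $V^1=U_r(f)$, and $f\in V^1\cdot E_r$. Hence $V^{i+1}=\sat_{E_r}(V^i)$ for $i\ge1$.

\begin{theorem}[Logarithmic bound]\label{thm:moment}
Let $f\in\sQ$. Then:
\begin{enumerate}[label=(\roman*),topsep=0pt,itemsep=0pt]
\item $\sd_r^*(f)\le\log_2r+O(1)$;
\item if $f$ or $\sQ$ is Archimedean, $\sd^*_r(f)$ is bounded;
\item if $\sQ$ is not Archimedean, $\sd_r^*(1)>\log_2r$ for all $r\ge2\max(1,d_1,\dots,d_m)$.
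\end{enumerate}
\end{theorem}

\begin{proof}
Fix a certificate $f=\sum_{j,k}g_jp_{jk}^2$ of order $r_0$. For an integer $b>r_0$, let $N$ be the graded submodule given by $N_{r,j}:=\sum_kp_{jk}\R[\bx]_{r-b}$ for $r\ge b$. We first show that there is $\kappa$, depending on $b$ but not on $r$, such that
\begin{equation}\label{eq:N}
i\ge1,\quad N_r\subset V^i_r\qquad\Longrightarrow\qquad\sd_r^*(f)\le i+\kappa .
\end{equation}
If $N_r\subset V^i_r$, then $N_r\subset L^1_r$, so every solution of \eqref{eq:M} vanishes on $\Sigma(N_r)$. Conversely, any $\ell\in\sM_r$ vanishing on $\Sigma(N_r)$ solves \eqref{eq:M}, as $f\in\Sigma(N_r)$. Hence $L^1_r=\red_{N_r}(E_r)$. By Lemma~\ref{lem:graded} this equals $\sat^\kappa_{E_r}(N_r)$ with $\kappa$ independent of $r$. By monotonicity it is contained in $V_r^{i+\kappa}$, which proves \eqref{eq:N}.

Below, $p$ denotes one of the $p_{jk}$, so that $p\in V^1_j$.

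(i) Put $s:=r-r_0\ge1$, and suppose that $p\,\R[\bx]_t\subset V^i_j$ with $0\le t\le s$. Since $p\,\R[\bx]_s\subset E_{r,j}$, we have $g_jp^2\,\R[\bx]_{t+s}\subset V^i\cdot E_r$. Therefore $p\,\R[\bx]_{t'}\subset V^{i+1}_j$ for $t'=\lfloor(t+s)/2\rfloor$. Each step replaces $s-t$ by $\lceil(s-t)/2\rceil$. Starting from $t=0$ at $i=1$, we reach $t=s-1$ at $i=1+\lceil\log_2s\rceil$. Apply \eqref{eq:N} with $b=r_0+1$.

(ii) If $f$ is Archimedean, then $V^1$ is a graded submodule by Lemma~\ref{lem:U}, and Lemma~\ref{lem:graded} applies directly.

Now let $\sQ$ be Archimedean. Lemma~\ref{lem:U} for the element $1$ gives $r_1$ such that every $q\in\R[\bx]_t$ satisfies $C_q-q^2\in\sQ_{t+r_1}$ for some $C_q$. Put $b:=r_0+r_1+2\max_jd_j+1$, and let $r\ge b$ and $q\in\R[\bx]_{r-b}$. Then
\[
(g_jp)^2=g_j\cdot p\cdot(g_jp)\in V^1\cdot E_r,\qquad C_q(g_jp)^2-(g_jpq)^2\in\sQ_r ,
\]
so $g_jpq\in V^2_0$. Consequently $g_j(pq)^2=g_0\cdot(g_jpq)\cdot(pq)\in V^2\cdot E_r$, and $pq\in V^3_j$. Thus $N_r\subset V^3_r$, and \eqref{eq:N} concludes.

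(iii) Let $f=1$. Write $u\lesssim u'$ if $Cu'-u\in\sQ$ for some $C>0$. Since $\Theta^t$ has a positive definite Gram matrix, $\pm q\lesssim\Theta^t$ for all $q\in\R[\bx]_{2t}$. With $e_i:=\lfloor r/2^{i-1}\rfloor$, we claim that
\begin{equation}\label{eq:growth}
g_jv^2\lesssim\Theta^{r-e_i}\qquad\text{for all }v\in V^i_j,\ i\ge1 .
\end{equation}
For $i=1$ this is the definition of $U_r(1)$. Assume it for $i$ and put $e:=e_{i+1}$, so that $2e\le e_i$ and $e\le r-d_j$. The space $V^i\cdot E_r$ is spanned by products $g_jvq_1q_2$ with $v\in V^i_j$, $\deg q_1\le e$ and $\deg q_2\le r-d_j-e$. They satisfy
\[
\pm2g_jvq_1q_2\ \lesssim\ g_jv^2q_1^2+g_jq_2^2\ \lesssim\ \Theta^{r-e_i}q_1^2+\Theta^{r-e}\ \lesssim\ \Theta^{r-e}.
\]
For $v'\in V_j^{i+1}$ there is $w\in V^i\cdot E_r$ with $w-g_jv'^2\in\sQ$. This proves \eqref{eq:growth} for $i+1$.

Suppose that $i:=\sd^*_r(1)\le\log_2r$. By Lemma~\ref{lem:mass}, $\R[\bx]_{r-1}\subset L^1_0=V^i_0$. So $i\ge1$ and $e_i\ge2$, and \eqref{eq:growth} gives $(C-\Theta)\Theta^{r-2}\in\sQ$ for some $C$. For large $C'$, the polynomial $\pi(u):=C'-u-(C-u)u^{r-2}$ is nonnegative for $u\ge0$. Hence $C'-\Theta=\pi(\Theta)+(C-\Theta)\Theta^{r-2}\in\sQ$, and $\sQ$ is Archimedean.
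\end{proof}

\begin{remark}[Nearly optimal solutions]
Let $\sQ$ be Archimedean and $f=c-\min_{\sK}c\in\sQ$. At any order with $f\in\sQ_r$, take a bounded family of feasible primal-dual pairs with gap $\varepsilon\to0$, for instance the end of the central path when it exists. Both residuals are $O(\varepsilon)$. So the pseudo-moments are within $O(\varepsilon^\gamma)$ of the optimal set, with $\gamma>0$ independent of the order. If $f$ is Archimedean, the same holds for the Gram matrices.
\end{remark}

\section{Reduced partitions of unity and repair}\label{sec:repair}

In this section $\sQ$ is Archimedean, $\bg$ has rational coefficients, and $U_r:=U_r(1)$. A finite list of polynomials describes the reduced problem at all large orders.

\begin{theorem}[Reduced partition]\label{thm:partition}
There are integers $a$ and $C\ge1$, a real number field $\KK$ and finitely many $h_{jk}\in\KK[\bx]$ with the following property. For every $r\ge a$, the entries of $\bpsi_j:=(h_{jk}\bx^\alpha)_{k,\,|\alpha|\le r-a}$ span $U_{r,j}$, and
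\[
1=\sum_{j=0}^mg_j\,\bpsi_j^TH_j\bpsi_j,\qquad H_j\succeq C^{-(r-a+1)}I,
\]
for symmetric matrices $H_j$ with entries in $\KK$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:U}, choose $a$ satisfying \eqref{eq:gen} for $U$. The subspace $U_{a,j}$ is a semialgebraic set defined over $\QQ$. By Tarski's transfer principle it has a basis $(h_{jk})_k$ with real algebraic coefficients. We take $1$ among the $h_{0k}$, and put $\theta:=\sum_{j,k}g_jh_{jk}^2$.

For a large integer $C$ we have $C-\theta\in\sQ_a$ and, since $x_lh_{jk}\in U_{a+1,j}$, also $C-\Theta\theta\in\sQ_{a+1}$. As $\theta-1\in\sQ_a$, it follows that $(C-\Theta)\theta\in\sQ_{a+1}$. Choose certificates of $C-\theta$ and $(C-\Theta)\theta$ with real algebraic coefficients. Let $\KK$ be generated by these coefficients and those of the $h_{jk}$. With $s:=r-a$,
\[
C^{s+1}=\Theta^s\theta+C^s(C-\theta)+\sum_{i=0}^{s-1}C^{s-1-i}\,\Theta^i\,(C-\Theta)\theta .
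\]
Each $\Theta^i$ is a combination of the $\bx^{2\alpha}$, $|\alpha|\le i$, with positive integer coefficients. The right side is thus an order-$r$ certificate of a positive constant, with integer weights and polynomials in $\KK[\bx]$. These polynomials lie in $U_r$, so they are $\KK$-linear combinations of the entries of the $\bpsi_j$. The term $\Theta^s\theta$ has diagonal Gram matrices with entries at least one. Divide by $C^{s+1}$.
\end{proof}

Let $c\in\QQ[\bx]$ and $v_r:=\sup\{v:c-v\in\sQ_r\}$. Take $r\ge a$ so large that $C'\pm c\in\sQ_r$ for some constant $C'$.

\begin{proposition}[Repair]\label{prop:repair}
\leavevmode
\begin{enumerate}[label=(\roman*),topsep=0pt,itemsep=0pt]
\item Replacing $\bphi_{r-d_j}$ by $\bpsi_j$ does not change $v_r$. For all $v<v_r$ we have $\sd_r(c-v)=\sd_r(1)$.
\item For $\hat v\in\QQ$ and rational matrices $\hat G_j\succeq0$, the linear system
\[
\sum_jg_j\bpsi_j^TD_j\bpsi_j=c-\hat v-\sum_jg_j\bpsi_j^T\hat G_j\bpsi_j
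\]
has a symmetric solution over $\KK$. If $\varepsilon\in\QQ$ and $\varepsilon\ge C^{r-a+1}\max_j\norm{D_j}_F$, then the matrices $\hat G_j+D_j+\varepsilon H_j\succeq0$ certify $c-(\hat v-\varepsilon)\in\sQ_r$ over $\KK$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $c-v\in\sQ_r$, then $U_r(c-v)\subset U_r$, because $(C'-v)-(c-v)\in\sQ_r$. If $v<v_r$, then $c-v-\eta\in\sQ_r$ for some $\eta>0$, which gives the reverse inclusion. By \eqref{eq:L}, the singularity degree depends only on this subspace.

(ii) By (i), both $1$ and $C'+c$ lie in $\Sigma(U_r)$. The right side therefore belongs to $U_r\cdot U_r$, so the system is solvable over $\R$, hence over $\KK$. Theorem~\ref{thm:partition} gives $D_j+\varepsilon H_j\succeq0$ and the required identity.
\end{proof}

Part (ii) is the mechanism of \cite[Lemma~4.1]{him26}, applied on the face $U_r$. With the least-norm solution $D$, the required loss $\varepsilon$ is at most proportional to the residual. We do not claim that $\KK=\QQ$ in general.

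\section{Examples}\label{sec:examples}

\subsection{The box with linear generators}

Let $\bg$ consist of the $2n$ polynomials $1\pm x_l$, and let $r\ge2$. Let $\ell(q)$ be the integral over the unit sphere of the degree-$2r$ part of $q$. Then $\ell\in\sM_r$ and $\ell(1)=0$, which shows that $L^1\subset\prod_j\R[\bx]_{r-1}$.

Put $\nu:=\dim\R[\bx]_{r-1}$. The partition of order $r-1$ in \cite[Theorem~3.8]{him26} reads $1=u_0+\sum_l(1-x_l^2)u_l$, where $u_0$ has Gram matrix $I/\nu$. Substitute
\[
1-x_l^2=\tfrac12\sum_\pm(1\pm x_l)(1\mp x_l)^2,\qquad
u_0=\frac1{2n+1}\Big(u_0+\sum_{l,\pm}(1\pm x_l)u_0\Big).
\]
The result is a rational partition of order $r$ whose Gram matrices, in the basis $\bphi_{r-1}$, all dominate $I/((2n+1)\nu)$. Hence $U_r(1)=\prod_j\R[\bx]_{r-1}$ and $\sd_r(1)=1$. The example of \cite[Remark~3.3]{him26} is one step away from strict, and it can be repaired over $\QQ$.

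With no generators at all, the same functionals remove one degree at each step. Then $\sd_r(1)=r$, so the lower bound of Corollary~\ref{cor:one} is attained.

\subsection{Large limiting values}

Let $k\ge2$ and $g_1=1-x_1^2-(x_2-x_1^k)^2$. The set $\sK\subset\R^2$ is compact and there is one generator, so $\sQ$ is Archimedean \cite{sch91}. We claim that $\sd_r(1)\ge k$ for all $r\ge k$. Otherwise \eqref{eq:slow} gives $C-x_2^{2(r-k+1)}=s_0+s_1g_1$ with $s_0,s_1$ SOS and $\deg s_1\le2(r-k)$. On the curve $(t,t^k)$ this implies
\[
t^{2k(r-k)+2k}\le C+(t^2-1)\,s_1(t,t^k).
\]
The right side has degree at most $2k(r-k)+2$, a contradiction. So the eventual value of $\sd_r(1)$ is unbounded over Archimedean modules in the plane.

For optimal certificates the eventual value can be exponential in $n$. On the unit ball, with $g_1=1-\norm{\bx}^2$, take
\[
f=x_n^2+\sum_{l=2}^n(x_l-x_{l-1}^2)^2,\qquad\nu:=2^{n-1}.
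\]
This $f$ is Archimedean. The monomial $x_1^\nu$ lies in the ideal generated by the squared polynomials, so $x_1^\nu\in U_{r,0}(f)$ for large $r$ by Lemma~\ref{lem:U}. On the curve $x_l=t^{2^{l-1}}$ we have $f=t^{2\nu}$, so $x_1^{\nu-1}\notin U_{r,0}(f)$.

Suppose that $x_1^i,\dots,x_1^\nu\in L^i_0$ with $i<\nu$. On these monomials an admissible functional gives a positive semidefinite Hankel matrix whose last diagonal entry is zero. By Lemma~\ref{lem:mass} with the indices reversed, all diagonal entries but the first vanish. Thus $x_1^{i+1},\dots,x_1^\nu\in L^{i+1}_0$. It follows that $x_1^{\nu-1}\in L_0^{\nu-1}$, and $\sd_r(f)\ge2^{n-1}$ for large $r$.

\subsection{A linear objective on the square}

Let $\bg=(1-x_1^2,\,1-x_2^2)$ and minimize $x_1$. Strict partitions exist at every order \cite[Theorem~3.8]{him26}. The first relaxation is exact, since $f:=1+x_1=\frac12(1+x_1)^2+\frac12g_1$.

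Yet $f$ is not Archimedean, by a standard divisibility argument (compare \cite{bs24}). Suppose that $(C-\norm{\bx}^2)f=s_0+s_1g_1+s_2g_2$ with SOS multipliers. Then $s_0$ and $s_2$ vanish on the edge $x_1=-1$, so they are divisible by $(1+x_1)^2$. Dividing by $1+x_1$ and setting $x_1=-1$ gives $C-1-x_2^2=2s_1(-1,x_2)$, which fails for large $x_2$.

By Theorem~\ref{thm:main}, the optimal certificates of order $r\ge2$ have singularity degree at least $r-1$, and no exponent larger than $1/(r-1)$. The optimal pseudo-moments have bounded singularity degree by Theorem~\ref{thm:moment}. After adjoining the single generator $g_1g_2$, both sides have bounded singularity degree, by Corollary~\ref{cor:all}.

\paragraph{Conclusions.}
A strict partition of unity means singularity degree zero, and the Archimedean property means singularity degree bounded along the hierarchy. Our bound comes from Noetherianity and is not effective, and we control the exponents of the error bounds but not their constants. We do not know whether $\sd_r(f)=O(r)$ for every non-Archimedean $f\in\sQ$.

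\end{document}
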